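# How Many Target Policies Must Be Swept? Matching Exponents for Cost-Tilted Stochastic Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

De Aguas (2025) builds two families of stochastic interventions from propensity scores, reallocation costs, a tilt $\delta$ and a target distribution over $K$ treatments, and proposes sweeping them to screen policies. We determine the worst-case size of a sweep over covariate-independent targets, up to constant factors in the exponent. Let $\delta>0$, and let costs and mean outcomes lie in $[0,1]$. Put $\Lambda=(e^\delta-1)^2$ for the source-tilted family and $\Lambda=e^\delta(e^\delta-1)$ for the target-tilted family, and let $\varepsilon$ be at most a small constant times $\min\{1,\Lambda\}$. When the cost of a switch depends only on its destination, an explicit list of $Ke^{O(\sqrt{\Lambda/\varepsilon})}$ targets, built from integer partitions, contains an $\varepsilon$-optimal target for every outcome regression. For general pairwise costs, $K^{O(e^{-\delta}\Lambda/\varepsilon)}$ targets suffice. Both exponents have the optimal order, even when all propensity scores are at least $1/(4K)$. Under the Gap Exponential Time Hypothesis, they are also optimal for the running time of any algorithm, including one that knows the population exactly.

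## Introduction

An observational study is often used to decide which intervention deserves a trial. This requires estimating the mean outcome under a candidate, and it also requires finding a good candidate. The second task can be the harder one when there are many treatments.

*Incremental propensity score interventions* (IPI) multiply the odds of a binary treatment by a constant (Kennedy 2019). They have one parameter, so a good candidate can be read from a curve. Later work covers exponential tilts of general exposures (Díaz and Hejazi 2020), covariate-dependent tilts learned from data (Zhao et al. 2024), and vector-valued treatments (Agniel et al. 2026; Huang et al. 2026).

The *cost-penalized information projection* (CPIP) of de Aguas (2025) extends IPIs by adding a target distribution and a cost for moving a unit between treatments. That work gives closed forms for two families of policies, one-step estimators, and uniform bands over a grid of tilts. It recommends sweeping the inputs before running an experiment, but does not say how large the sweep must be. The target alone has $K-1$ free parameters, and the mean outcome need not be concave in them.

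The closest results come from optimization. For quadratic functions on a simplex, a regular grid with $K^{O(1/\varepsilon)}$ points gives error $\varepsilon$ relative to the range (Bomze and de Klerk 2002). Exact optimization is NP-hard by the identity of Motzkin and Straus (1965). CPIP values are averages of ratios of linear functions, like revenues under a mixture of logit choice models. In that setting, assortment selection is hard to approximate in ratio, and it has an approximation scheme for a fixed number of mixture components (Désir, Goyal, and Zhang 2022). Berbeglia, Flores, and Gallego (2021) study a version with continuous weights. Here every covariate profile is a component, and these results do not determine the additive error attainable at a given tilt.

### Motivation and Contribution

We ask how many targets must be listed in advance, and how much computation is needed, to come within $\varepsilon$ of the best one. Take costs and mean outcomes in $[0,1]$, a positive tilt, and $\varepsilon$ below a small constant times $\min\{1,\Lambda\}$. The worst-case answers are:

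| Cost structure | Sufficient number of targets | Necessary number of targets |
|---|---|---|
| Destination costs | $K\exp\big(2.6\sqrt{\lceil\Lambda/\varepsilon\rceil}\big)$ | $\exp\big(\Omega(\sqrt{\Lambda/\varepsilon})\big)$ |
| Pairwise costs | $K^{\lceil e^{-\delta}\Lambda/\varepsilon\rceil}$ | $K^{\Omega(e^{-\delta}\Lambda/\varepsilon)}$ |

The lower bounds in the table are unconditional and are attained at suitable values of $K$. Under the Gap Exponential Time Hypothesis (Gap-ETH), no algorithm improves the order of either exponent.

Destination costs are the case for which de Aguas (2025) develops estimators. There, our sweep is linear in $K$, and its exponent grows as $\varepsilon^{-1/2}$ where the regular grid has $\varepsilon^{-1}$. The second row shows that this gain is lost under general costs. The first row also limits what sweeping can achieve: at fixed accuracy, the worst-case size is doubly exponential in the tilt.

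## Preliminaries

### Tilted Marginal Distributions

Let $W$ be the covariates, $\pi(a\mid w)$ the propensity scores of $K\ge2$ treatments, and $Q(w,a)\in[0,1]$ the outcome regression. A *target* is a distribution $\nu$ on the treatments that does not depend on $w$. Fix $\delta>0$ and costs $c(a,b)\in[0,1]$. Since only $\delta c$ matters, the bound on costs fixes the scale of $\delta$.

The CPIP coupling at $w$ is proportional to $\pi(a\mid w)\nu(b)e^{-\delta c(a,b)}$. Its first marginal $q^S_\nu$ is the *source-tilted* policy, and its second marginal $q^T_\nu$ is the *target-tilted* policy. We omit the superscript in statements that hold for both. The value of a target is

$$
\mu(\nu)=\mathbb E\sum_a q_\nu(a\mid W)\,Q(W,a).
$$

This is the mean counterfactual outcome under the identification conditions of de Aguas (2025). Throughout,

$$
\kappa=e^\delta-1,\qquad \Lambda^S=\kappa^2,\qquad \Lambda^T=\kappa(1+\kappa).
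$$

*Destination costs* have the form $c(a,b)=c(b)\,\mathbb I(a\ne b)$. For these, define a probability vector $\beta$ and a vector $x$ by

$$
\beta_a\propto\nu(a)e^{-\delta c(a)},\qquad x_a=(e^{\delta c(a)}-1)\beta_a .
$$

The map $\nu\mapsto\beta$ is a bijection of the simplex. Writing $\pi_a=\pi(a\mid w)$ and summing the coupling gives

$$
q^S_\nu(a\mid w)=\frac{\pi_a(1+x_a)}{H},\qquad
q^T_\nu(a\mid w)=\frac{\beta_a+\pi_ax_a}{H},\qquad
H=1+\sum_a\pi_ax_a. \tag{1}
$$

### Sweeps and Algorithms

A *design* consists of the law of $W$, the propensity scores and the costs. The *regret* of $\nu$ is $\max_{\nu'}\mu(\nu')-\mu(\nu)$. An *$\varepsilon$-sweep* is a set of targets that, for every $Q$, contains one with regret at most $\varepsilon$. It may depend on the design and on $\delta$.

In the computational problem, $W$ takes finitely many values. An algorithm receives their probabilities and the tables $\pi$, $Q$ and $e^{-\delta c}$, together with $e^\delta$ and $\varepsilon$. All are rational, with total bit length $L$. It must return a rational target with regret at most $\varepsilon$.

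We call a design *simple* if it has finitely many profiles, $\pi(a\mid w)\ge1/(4K)$, costs in $\{0,1\}$, and $c(a,a)=0$. All our lower bounds use simple designs, so they do not rely on positivity violations.

## Partition Sweeps

Number the treatments in decreasing order of their shares $\bar\pi_a=\mathbb E\,\pi(a\mid W)$. Then $\bar\pi_a\le1/a$. A rarely used treatment has little average effect on the denominator in (1), so its weight can be discretized coarsely. We give treatment $a$ the step size $a/m$ and define

$$
\mathcal G_m=\{\nu:\ m\beta_a\in a\mathbb Z\text{ for all but at most one }a\}.
$$

Once the exceptional treatment is chosen, such a target is determined by a partition of an integer at most $m$.

**Theorem 1.** *Let:*

1. *the design be arbitrary, with costs in $[0,1]$ and $\delta>0$,*
2. *$m\ge1$ be an integer,*
3. *the distance between two policies be their total variation distance, averaged over $W$.*

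*Then, for either family:*

*(a) With destination costs, $|\mathcal G_m|\le Ke^{2.6\sqrt m}$. Every $q_\nu$ is within distance $\Lambda/m$ of a mixture of policies with targets in $\mathcal G_m$.*

*(b) With pairwise costs, the regular grid $\{\nu:m\nu\in\mathbb Z^K\}$ has at most $K^m$ points. Every $q_\nu$ is within distance $e^{-\delta}\Lambda/m$ of a mixture of its policies.*

*The mixing weights do not depend on $W$.*

The proof is in technical appendix A1. Part (a) uses the pairwise rounding of pivotal sampling and pipage rounding (Deville and Tillé 1998; Ageev and Sviridenko 2004), with unequal steps. Part (b) is the familiar sampling argument for regular grids, with the dependence on $\delta$ made explicit.

The value of a mixture is at most that of its best component. Thus $m=\lceil\Lambda/\varepsilon\rceil$ in (a), and $m=\lceil e^{-\delta}\Lambda/\varepsilon\rceil$ in (b), give $\varepsilon$-sweeps. Enumerating them solves the computational problem, with work polynomial in $L$ and $m$ per target.

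For example, take the source-tilted family with $\delta=\log2$, $\varepsilon=0.05$ and $K=50$. Part (b) uses $\binom{59}{10}\approx6.3\times10^{10}$ targets. The integers $0,\dots,20$ have 2,714 partitions in total, so part (a) uses at most 135,700.

### Budgets, Free Costs and Inference

**Remark 1 (Budgets).** Suppose per-unit expenses lie in $[0,1]$ and some target has mean expense at most $B$. Maximize the value over mixtures of the sweep with mean expense at most $B+\varepsilon$. By Theorem 1, the optimum is at least the best value among targets within budget, minus $\varepsilon$. This linear program has two constraints besides nonnegativity, so a mixture of two policies attains it.

**Remark 2 (Free costs).** Suppose each destination cost can also be chosen from a closed subinterval of $[0,1]$. Split $\beta_a$ into two weights, one for each endpoint. The numerators and denominator in (1) are affine on the resulting simplex with $2K$ vertices. The derivative bounds in A1 still hold, and coordinate $i$ belongs to a treatment with share at most $2/i$. Hence $2Ke^{2.6\sqrt m}$ candidates give error at most $2\Lambda/m$.

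**Remark 3 (Inference).** A simultaneous confidence band over an $\varepsilon$-sweep gives an interval for $\max_\nu\mu(\nu)$. It runs from the largest lower limit to $\varepsilon$ plus the largest upper limit.

Consider also the source-tilted family with destination costs, a known design and outcomes in $[0,1]$. Its importance weights are at most $e^\delta$. By Hoeffding's inequality and a union bound,

$$
O\big(e^{2\delta}\varepsilon^{-2}(\log K+\sqrt{\Lambda/\varepsilon})\big)
$$

observations suffice to select a target with regret at most $\varepsilon$ with probability 0.95. This sample size is polynomial in $e^\delta$ and $1/\varepsilon$.

## Lower Bounds

Put $\phi(u)=u/(1+u)$. For a nonnegative vector $y$, write $y(S)=\sum_{i\in S}y_i$ and $|y|=\sum_iy_i$. The constructions start from the fact that both families can express signed averages of $\phi(y(S))$.

**Lemma 1.** *Let:*

1. *$S_1,\dots,S_N$ be subsets of $[n]=\{1,\dots,n\}$,*
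2. *$(p_1,\dots,p_N)$ be a probability vector.*

*Then there are a simple design, a number $\lambda\in[\kappa/10,\kappa/4]$, and a map $\nu\mapsto y$ from the targets onto a set $\mathcal Y\subset\mathbb R^n$, with the following property. For either family and every $s\in[-1,1]^N$, some outcome regression gives*

$$
\mu(\nu)=\mathrm{const}+\frac{\Lambda}{2\kappa^2}\sum_{j=1}^Np_js_j\,\phi(y(S_j)). \tag{2}
$$

*(a) If all $|S_j|\le2$ and $n\ge\kappa$, one can use destination costs, $K=n+1$ and $\mathcal Y=\{y\ge0:|y|\le\lambda\}$.*

*(b) For arbitrary sets, one can use pairwise costs, $n\le K\le n+(\kappa+2)(N+1)$ and $\mathcal Y=\{y\ge0:|y|=\lambda\}$.*

*For rational data, the construction takes time polynomial in their length and in $K$.*

The construction is in technical appendix A2.

### Size of a Sweep

**Theorem 2.** *There is an absolute constant $\eta>0$ with the following property. Let:*

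1. *$\delta>0$ and either family be given,*
2. *$0<\varepsilon\le\eta\min\{1,\Lambda\}$.*

*Then:*

*(a) For some simple design with destination costs and $K\le\sqrt{\Lambda/\varepsilon}$, every $\varepsilon$-sweep has at least $\exp(\eta\sqrt{\Lambda/\varepsilon})$ targets.*

*(b) There are simple designs with pairwise costs and arbitrarily large $K$ for which every $\varepsilon$-sweep has at least $K^{\eta e^{-\delta}\Lambda/\varepsilon}$ targets.*

The proof is in technical appendix A3. Since $\eta$ is absolute, the exponents in Theorem 1 have the right order jointly in $\delta$ and $\varepsilon$.

### Running Time

Theorem 2 leaves room for methods that inspect $Q$, such as gradient ascent or convex relaxations. To address these, we prove a rational analogue of the Motzkin–Straus identity.

**Lemma 2.** *Let $G=([n],E)$ be a graph with independence number $\alpha$, and let*

$$
F_G(y)=\sum_{u}\phi(y_u)-\sum_{uv\in E}\{\phi(y_u)+\phi(y_v)-\phi(y_u+y_v)\}.
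$$

*Then, for every $\lambda>0$,*

$$
\max_{y\ge0,\ |y|\le\lambda}F_G(y)=\frac{\alpha\lambda}{\alpha+\lambda}.
$$

Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with $v$ variables and at most $Dv$ clauses. It asserts that, for some positive constants $D,\gamma_0,\tau_0$, no algorithm running in time $O(2^{\tau_0v})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

**Theorem 3.** *Let:*

1. *Gap-ETH hold,*
2. *the computational problem be posed for either family and restricted to simple designs.*

*Then there is a constant $\eta>0$, independent of $\delta$ and $\varepsilon$, such that:*

*(a) With destination costs, no algorithm runs in time $\exp(\eta\sqrt{\Lambda/\varepsilon})\,L^{O(1)}$. This holds for each fixed rational $e^\delta>1$ when $\varepsilon$ varies, and for each fixed $\varepsilon\le\eta$ when $\delta$ varies.*

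*(b) With pairwise costs, fix any rational $e^\delta>1$ and $\varepsilon\le\eta\min\{1,\Lambda\}$. No algorithm runs in time $O(L^{\eta e^{-\delta}\Lambda/\varepsilon})$.*

*Assuming only $\mathrm P\ne\mathrm{NP}$, no algorithm for destination costs is polynomial in $L$ and $1/\varepsilon$, for any fixed rational $e^\delta>1$.*

Lemma 2 and part (a) are proved in technical appendix A4, and part (b) in A5.

## Conclusions

The effort needed to screen CPIP policies depends on the structure of the costs. Destination costs admit a sweep that is linear in the number of treatments and uses the data only through the ranking of treatment shares. General pairwise costs require, in the worst case, a power of $K$ that grows as $1/\varepsilon$. In the stated accuracy range, both exponents have the optimal order among sweeps and, under Gap-ETH, among all algorithms.

These are worst-case results for positive tilts and covariate-independent targets. Particular populations may be much easier. We have not determined the best constants in the exponents.

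# Technical Appendix

## A1 – Theorem 1: Upper bounds

**Counting in (a).** There are $K$ choices of the exceptional coordinate. The other coordinates determine it, and they satisfy $m\beta_a=an_a$ for integers $n_a\ge0$ with $\sum_aan_a\le m$. For any $t>0$, the number of such sequences is at most

$$
e^{tm}\prod_{a\ge1}\frac1{1-e^{-ta}}
=\exp\Big(tm+\sum_{r\ge1}\frac1{r(e^{rt}-1)}\Big)
\le\exp\Big(tm+\frac{1.65}{t}\Big).
$$

Taking $t=1.3/\sqrt m$ gives the stated bound.

**Rounding in (a).** Given $\beta$, let $l_a$ be the largest multiple of $a/m$ not exceeding $\beta_a$. Call $[l_a,l_a+a/m]$ the cell of coordinate $a$.

While two coordinates $i,j$ lie in the interiors of their cells, add $T(e_i-e_j)$ to the current vector. Here $T$ has conditional mean zero and is supported on the two endpoints of the largest interval that keeps both coordinates in their cells. Each step stays in the simplex and permanently fixes at least one coordinate. The process ends within $K$ steps at a vector $\tilde\beta$ whose target lies in $\mathcal G_m$. Each coordinate is a martingale, so

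$$
\operatorname{var}(\tilde\beta_a)\le\mathbb E(\tilde\beta_a-l_a)^2\le\frac am(\beta_a-l_a)\le\frac{a\beta_a}{m}.
$$

**Error in (a).** Fix $w$, and write either policy in (1) as $q=V/H$. Both $V$ and $H\ge1$ are affine in $\beta$. Differentiating along $e_i-e_j$ gives

$$
q''=-\frac{2H'(V'-H'q)}{H^2},\qquad |H'|\le\kappa(\pi_i+\pi_j)\le\kappa .
$$

Also $\|V'\|_1\le\kappa$ for the source-tilted family, and $\|V'\|_1\le2+\kappa$ for the target-tilted family. In both cases $\|q''\|_1\le4\Lambda(\pi_i+\pi_j)$.

Conditionally on the past, the linear Taylor term has mean zero. One step therefore changes the expected policy by at most $\Lambda(\pi_i+\pi_j)\mathbb E[T^2\mid\text{past}]$ in total variation. Sum over steps, using the orthogonality of martingale increments, and average over $W$. The total change is at most

$$
\Lambda\sum_a\bar\pi_a\operatorname{var}(\tilde\beta_a)
\le\frac\Lambda m\sum_aa\bar\pi_a\beta_a\le\frac\Lambda m .
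$$

**Part (b).** Fix $w$. Let $q_b$ be the policy whose target is the point mass at $b$, and put

$$
h_b=\sum_a\pi_ae^{\delta(1-c(a,b))}\in[1,1+\kappa]. \tag{3}
$$

Then $q_\nu=\sum_b\nu(b)h_bq_b\big/\sum_b\nu(b)h_b$.

Let $\tilde\nu$ be the empirical law of independent draws $b_1,\dots,b_m$ from $\nu$. The regular grid consists of the at most $K^m$ possible empirical laws. Write $h=h_{b_1}$ and $Z=\sum_{j\ge2}h_{b_j}$. Since $\mathbb E[h(q_{b_1}-q_\nu)]=0$ and $Z$ is independent of $b_1$,

$$
\mathbb E q_{\tilde\nu}-q_\nu
=m\,\mathbb E\Big[\frac{h(q_{b_1}-q_\nu)}{h+Z}\Big]
=-m\,\mathbb E\Big[\frac h{h+Z}\cdot\frac{h-1}{1+Z}\,(q_{b_1}-q_\nu)\Big].
$$

We have $(h-1)/(1+Z)\le\kappa/m$, and $\mathbb E[h/(h+Z)]=1/m$ by symmetry. The total variation error is thus at most $D\kappa/m$, where $D$ bounds the distances between $q_b$ and $q_\nu$.

For the target-tilted family take $D=1$. Every source-tilted policy is at least $\pi/(1+\kappa)$ coordinatewise, so there we can take $D=\kappa/(1+\kappa)$. In both cases $D\kappa=e^{-\delta}\Lambda$. $\square$

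## A2 – Lemma 1: Construction of the populations

Profile $j$ has probability $p_j$. It suffices to give this profile outcomes in $[-1,1]$ whose policy mean is $C_j\phi(y(S_j))$, for a constant $C_j\ge\Lambda/\kappa^2$. Multiplying those outcomes by $s_j\Lambda/(\kappa^2C_j)$, and then applying $Q\mapsto(1+Q)/2$, yields (2). Recall that $\Lambda^S/\kappa^2=1$ and $\Lambda^T/\kappa^2=1+1/\kappa$.

**Part (a).** Use treatments $0,\dots,n$, with $c(0)=0$ and $c(a)=1$ otherwise. Then $x_0=0$, and $(x_1,\dots,x_n)$ ranges over $\{x\ge0:|x|\le\kappa\}$. Set

$$
y=\frac{x}{8+2|x|/n},\qquad \lambda=\frac{\kappa}{8+2\kappa/n}\in[\kappa/10,\kappa/8].
$$

The vector $y$ ranges over the stated $\mathcal Y$.

For a profile with set $S$, take $\pi_a=r:=1/8+1/(4n)$ on $S$, and $\pi_a=1/(4n)$ on $[n]\setminus S$. The remaining probability is $\pi_0=3/4-|S|/8\ge1/2\ge\pi(S)$. In (1),

$$
H=1+\frac{|x|}{4n}+\frac{x(S)}8,\qquad \frac{x(S)}{8H}=\phi(y(S)).
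$$

For the source-tilted family, use outcome $1$ on $S$, outcome $-\pi(S)/\pi_0$ at treatment $0$, and zero elsewhere. The mean is $rx(S)/H=8r\,\phi(y(S))$. For the target-tilted family, use the indicator of $S$. The mean is $8(r+1/\kappa)\phi(y(S))$. Both constants are large enough.

**Part (b).** Here $|y|$ will be constant, so empty and full sets contribute constants to (2). Give their profiles uniform propensity scores and zero outcomes, and let $N$ count the other sets. Duplicate elements of the ground set, if needed, until $n\ge\kappa(N+1)$. The mass of an original element is the total mass of its copies.

The treatments are the elements of $[n]$ and two more treatments $o_j,o_j'$ for each $j$, so $K=n+2N$. Assign each treatment a set

$$
D_a=\{a\}\ \ (a\in[n]),\qquad D_{o_j}=S_j,\qquad D_{o_j'}=[n]\setminus S_j,
$$

and an element $\operatorname{type}(a)\in D_a$. Put $c(a,b)=\mathbb I(\operatorname{type}(b)\notin D_a)$. This vanishes on the diagonal.

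At profile $j$, place probability $1/4$ on $o_j$, spread $1/4$ uniformly on $[n]$, and spread $1/2$ uniformly on all treatments. Every type lies in exactly $N+1$ of the sets $D_a$. Thus (3) becomes

$$
h_b=H_0+\frac\kappa4\,\mathbb I(\operatorname{type}(b)\in S_j),\qquad
H_0=1+\frac{\kappa}{4n}+\frac{\kappa(N+1)}{2K}\in[1,2].
$$

Set $\lambda=\kappa/(4H_0)$ and $y_i=\lambda\,\nu\{\operatorname{type}=i\}$. With $v=\nu\{\operatorname{type}\in S_j\}$, the normalizer is $H=\sum_b\nu(b)h_b=H_0+\kappa v/4$. Hence $\phi(y(S_j))=\kappa v/(4H)$.

The target-tilted policy gives the event $\{\operatorname{type}\in S_j\}$ probability $(1+4H_0/\kappa)\phi(y(S_j))$. Use its indicator as the outcome.

The source-tilted policy gives $o_j$ probability $r(1+\kappa v)/H$ and gives $[n]$ probability $r'/H$, where now

$$
r=\frac14+\frac1{2K},\qquad r'=\Big(\frac14+\frac n{2K}\Big)\Big(1+\frac\kappa n\Big)\ge r.
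$$

Use outcome $1$ at $o_j$, outcome $-r/r'$ on $[n]$, and zero elsewhere. The mean is $4r\,\phi(y(S_j))$, and $4r\ge1$. $\square$

## A3 – Theorem 2: Lower bounds for sweeps

We use the Gilbert–Varshamov bound: $\{0,1\}^k$ contains at least $e^{k/8}$ words at pairwise Hamming distance at least $k/4$. It follows from greedy selection and Hoeffding's inequality. We attach an outcome regression to each word and show that no target has regret at most $\varepsilon$ for two of them.

**Part (a).** Let $k=\lfloor\sqrt{\Lambda/\varepsilon}/200\rfloor$. Since $\sqrt{\Lambda/\varepsilon}\ge\max\{1,\kappa\}/\sqrt\eta$, we have $k\ge\max\{1,\kappa\}$ for small $\eta$. Apply Lemma 1(a) to the $2k$ singletons, with equal probabilities. Then $K=2k+1\le\sqrt{\Lambda/\varepsilon}$.

Group the elements into $k$ pairs. A word selects one element from each pair, giving a set $I$. Choose $s$ so that the sum in (2) is $(2k)^{-1}\sum_{i\in I}\phi(y_i)$. With $\bar t=\lambda/k\le1/4$, expanding $\phi$ at $\bar t$ and using $|y|\le\lambda$ gives

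$$
k\phi(\bar t)-\sum_{i\in I}\phi(y_i)
\ge\sum_{i\in I}\frac{(y_i-\bar t)^2}{(1+\bar t)^2(1+y_i)}+\frac{1}{(1+\bar t)^2}\sum_{i\notin I}y_i. \tag{4}
$$

In particular, the optimum places mass $\bar t$ on each element of $I$.

Take two words with sets $I,I'$, so that $|I\triangle I'|\ge k/2$, and let $i\in I\setminus I'$. If $y_i\le\bar t/2$, then $i$ contributes at least $\bar t^2/8$ to (4) for $I$. Otherwise it contributes at least that much to (4) for $I'$. The same holds with the sets exchanged. The two regrets therefore sum to at least

$$
\frac{\Lambda}{2\kappa^2}\cdot\frac1{2k}\cdot\frac k2\cdot\frac{\bar t^2}{8}\ge\frac{\Lambda}{6400k^2}>2\varepsilon .
$$

Every $\varepsilon$-sweep has at least $e^{k/8}$ targets, which proves (a).

**Balancing blocks.** The following estimates are used in part (b) and in A5. If $Z\ge0$, $\mathbb EZ\le1$ and $u,v\ge0$, then Jensen's inequality gives

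$$
\begin{aligned}
&\mathbb E\{\phi(Z+u)+\phi(Z+v)-\phi(Z)-\phi(Z+u+v)\}\\
&\qquad=\int_0^u\!\!\int_0^v\mathbb E\frac{2}{(1+Z+a+b)^3}\,db\,da
\ \ge\ \frac{\min\{u,1\}\min\{v,1\}}{32}.
\end{aligned}\tag{5}
$$

Suppose the ground set is divided into $m\ge\max\{1,\kappa\}$ nonempty blocks, and $|y|=\lambda\in[\kappa/10,\kappa/4]$. Let $t_i$ be the mass of block $i$, and put

$$
\bar t=\lambda/m\le1/4,\qquad \rho=\frac1{2(1+\kappa)},\qquad P(y)=\mathbb E\,\phi\Big(\sum_i\xi_it_i\Big),
$$

where the $\xi_i$ are independent Bernoulli($\rho$) variables. Thus $P$ averages $\phi(y(S))$ over random unions of blocks. It is symmetric and concave in $(t_i)$, so its maximum $P^*$ is attained at equal masses.

Call block $i$ *light* if $t_i<\bar t/2$, and let $\ell$ be the number of light blocks. We claim that

$$
P^*-P(y)\ge2^{-10}\rho\,\bar t^{\,2}\ell. \tag{6}
$$

Given a light block $i$, choose $j$ with $t_j\ge\bar t$, and move mass $\bar t/4$ from $j$ to $i$. With $U=\sum_{l\ne i,j}\xi_lt_l$, the only part of $P$ that changes is $\rho(1-\rho)\mathbb E\{\phi(U+t_i)+\phi(U+t_j)\}$. By concavity, it increases by at least

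$$
\rho(1-\rho)\,\mathbb E\{2\phi(U+3\bar t/4)-\phi(U+\bar t/2)-\phi(U+\bar t)\}.
$$

Apply (5) with $Z=U+\bar t/2$ and $u=v=\bar t/4$, noting that $\mathbb EU\le\rho\lambda\le1/8$. The increase is at least $2^{-10}\rho\bar t^2$. Do this once for each initially light block. An unprocessed light block is never a donor, and the final value is at most $P^*$. This proves (6).

Finally, set $\Delta=\rho m\bar t^2$. Then

$$
\Delta\le\bar t,\qquad
\frac{\Lambda}{2\kappa^2}\Delta\ge\frac{e^{-\delta}\Lambda}{400m},\qquad
\frac{e^{-\delta}\Lambda}{\varepsilon}\ge\frac{\max\{1,\kappa\}}{2\eta}. \tag{7}
$$

The last inequality uses $\varepsilon\le\eta\min\{1,\Lambda\}$, together with $e^{-\delta}\Lambda\ge\Lambda/2$ for $\kappa\le1$ and $e^{-\delta}\Lambda\ge\kappa/2$ for $\kappa\ge1$.

**Part (b).** Let each of the $m$ blocks be a copy of $\{0,1\}^k$. Let $S_{i,r,z}$ consist of the elements of block $i$ whose $r$th bit is $z$. Apply Lemma 1(b), giving total probability $1/2$ to the random unions that define $P$, and probability $1/(4mk)$ to each $S_{i,r,z}$.

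For a word $\sigma\in\{0,1\}^{m\times k}$, choose $s$ so that the sum in (2) is

$$
F_\sigma(y)=\frac12P(y)-\frac1{4mk}\sum_{i,r}\phi\big(y(S_{i,r,1-\sigma_{ir}})\big).
$$

Its maximum is $P^*/2$, attained by placing mass $\bar t$ on row $i$ of $\sigma$ in block $i$.

Suppose $\sigma$ and $\sigma'$ differ in at least $mk/4$ positions. If $\ell\ge m/8$, then (6) gives $P^*-F_\sigma-F_{\sigma'}\ge2^{-13}\Delta$. Otherwise, at least $mk/8$ differing positions lie in blocks that are not light. At each such position, subadditivity gives

$$
\phi(y(S_{i,r,0}))+\phi(y(S_{i,r,1}))\ge\phi(\bar t/2)\ge\bar t/4 .
$$

In this case $P^*-F_\sigma-F_{\sigma'}\ge\bar t/128\ge2^{-13}\Delta$.

By (7), the two regrets sum to at least $\eta_1e^{-\delta}\Lambda/m$, where $\eta_1=2^{-13}/400$. Take $m=\lfloor\eta_1e^{-\delta}\Lambda/(3\varepsilon)\rfloor$, which is at least $\max\{1,\kappa\}$ for small $\eta$. The regrets then sum to at least $3\varepsilon$, so every $\varepsilon$-sweep has at least $e^{mk/8}$ targets. For all large $k$,

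$$
m2^k\le K\le m2^k+(\kappa+2)(2^m+2mk+1)\le e^k .
$$

The sweep therefore has at least $K^{m/8}$ targets. Decreasing $\eta$ proves (b). $\square$

## A4 – Lemma 2 and Theorem 3(a): Destination costs

**Proof of Lemma 2.** We adapt the mass-shifting argument of Motzkin and Straus (1965). Take a maximizer with smallest support, and suppose its support contains an edge $uv$. Vary $y_u$ and $y_v$ with their sum fixed.

The terms for $u$, $v$ and $uv$ add up to the constant $\phi(y_u+y_v)$. Up to a constant, every other varying term has the form $\phi(z+y_w)-\phi(z)$, with $z=y_u$ or $z=y_v$. This is convex in $z$, because $\phi''$ is increasing. One endpoint of the segment is therefore a maximizer with smaller support, a contradiction.

The support is thus an independent set. Concavity and monotonicity of $\phi$ give $F_G\le\alpha\phi(\lambda/\alpha)=\alpha\lambda/(\alpha+\lambda)$. Equal masses on a largest independent set attain this bound. $\square$

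**The gap.** The function $F_G$ is a signed sum of $N=n+3|E|$ terms $\phi(y(S))$ with $|S|\le2$. For $n\ge\kappa$, Lemma 1(a) realizes $F_G/N$ in (2). Given $n$ and $N$, the optimal value is then a known increasing function of $\alpha$. Its values at $\alpha>\alpha'$ differ by

$$
\frac{\Lambda}{2\kappa^2N}\cdot\frac{\lambda^2(\alpha-\alpha')}{(\alpha+\lambda)(\alpha'+\lambda)}
\ge\frac{\Lambda(\alpha-\alpha')}{800Nn^2}. \tag{8}
$$

The value of a returned target can be computed in time polynomial in $L$ and the output length. For fixed $\delta$, accuracy $\varepsilon=\Lambda/(2400Nn^2)$ therefore determines $\alpha$. Computing $\alpha$ is NP-hard, which proves the last assertion of Theorem 3.

**The consequence of Gap-ETH.** There are constants $d,\gamma,\tau>0$ for which the following task cannot be done in time $O(2^{\tau n})$.

> Given a graph of maximum degree at most $d$ whose $n$ vertices are partitioned into triangles, distinguish $\alpha=n/3$ from $\alpha\le(1-\gamma)n/3$.

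Indeed, the reduction of Papadimitriou and Yannakakis (1991) bounds the number of occurrences of each variable. It increases the formula size by a constant factor and preserves satisfiability and a constant gap. Form a triangle of literals for each clause, repeating literals in shorter clauses, and join contradictory literals. The independence number equals the largest number of simultaneously satisfiable clauses.

**Proof of Theorem 3(a).** For these graphs $N=O(n)$. By (8), the optimal values in the two cases differ by at least $\eta_2\Lambda/n^2$ whenever $n\ge\kappa$, for a rational constant $\eta_2>0$.

If $\delta$ is fixed, choose $\varepsilon=\eta_2\Lambda/(3n^2)$. If $\varepsilon\le\eta_2/3$ is fixed, choose $\kappa=\lceil n\sqrt{3\varepsilon/\eta_2}\rceil\le n$. In both cases, for large $n$, the gap is at least $3\varepsilon$ and $\sqrt{\Lambda/\varepsilon}\le2n\sqrt{3/\eta_2}$. The input length is polynomial in $n$.

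An algorithm as in the statement would distinguish the cases in time $2^{O(\eta n)}n^{O(1)}$. For small $\eta$, this contradicts Gap-ETH. $\square$

## A5 – Theorem 3(b): Pairwise costs

We list partial solutions within groups of vertices, a standard device in parameterized complexity (Chen et al. 2006). The main step is to test many edges in a single profile, which produces a gap of order $1/m$ with $m$ groups.

**Blocks.** Fix an integer $m\ge\max\{1,\kappa\}$, and take a graph as in A4. Add fewer than $m$ isolated triangles so that $3m$ divides $n$. For large $n$, the negative case still satisfies $\alpha\le(1-\gamma/2)n/3$.

Divide the triangles into $m$ equal groups. The elements of block $i$ are the independent sets of size $n/(3m)$ in group $i$. If a block is empty, the graph is a negative instance and we stop. Let $B_u$ be the set of elements containing vertex $u$. We use $t_i,\bar t,\rho,P,\ell$ and $\Delta$ from A3.

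**Edge tests.** At most $dn/m$ edges leave any group. Greedy coloring divides the edges between groups into $R=2dn/m$ classes, possibly empty, such that no two edges in a class meet the same group. Within a class, the sets $B_u$ belonging to its endpoints are therefore disjoint.

For a class $M$, define two random sets by making independent choices for its edges $uv$:

- For $S_M^+$, include $B_u\cup B_v$ with probability $\rho$, and nothing otherwise.
- For $S_M^-$, include only $B_u$ with probability $\rho$, only $B_v$ with probability $\rho$, and nothing otherwise.

Lemma 1(b) realizes the following function as the sum in (2):

$$
F(y)=\frac13\Big[P(y)+\frac1R\sum_M\big\{\mathbb E\phi(y(S_M^+))-\mathbb E\phi(y(S_M^-))\big\}\Big].
$$

Pass from $S_M^+$ to $S_M^-$ by changing the rule at one edge at a time. The step for $uv$ increases the expectation by $\rho$ times the left side of (5), evaluated at the masses $y(B_u)$ and $y(B_v)$. Here $Z$ is the mass selected at the other edges, and $\mathbb EZ\le\rho\lambda\le1$. The increase is zero if either mass is zero. Combining this with (6) gives

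$$
P^*-3F(y)\ge2^{-10}\rho\bar t^2\ell+\frac{\rho}{32R}\sum_{uv}\min\{y(B_u),1\}\min\{y(B_v),1\}, \tag{9}
$$

where the sum runs over edges between groups.

**Positive case.** If $\alpha=n/3$, a largest independent set restricts to one element of each block. Give each of these elements mass $\bar t$. Then $P=P^*$ and every edge test contributes zero. Hence $\max F=P^*/3$.

**Negative case.** Fix any feasible $y$. For a vertex $u$ in group $i$, put $\theta_u=y(B_u)/t_i$ if block $i$ is not light, and $\theta_u=0$ otherwise.

From each block that is not light, independently draw an element with probability proportional to its mass. Take the union of these vertex sets, and delete one endpoint of each edge it contains. The result is an independent set, so

$$
(m-\ell)\frac n{3m}-\sum_{uv}\theta_u\theta_v\le\alpha\le\Big(1-\frac\gamma2\Big)\frac n3 .
$$

Also $\min\{y(B_u),1\}\ge\theta_u\bar t/2$. Substituting in (9) gives

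$$
P^*-3F(y)\ge\frac{\rho\bar t^2}{1024d}\Big(\ell+\frac{3m}{n}\sum_{uv}\theta_u\theta_v\Big)\ge\frac{\gamma\Delta}{2048d}.
$$

**Running time.** By (2) and (7), the optimal value in the negative case is at least $\eta_3e^{-\delta}\Lambda/m$ below the computable value corresponding to $P^*/3$. Here $\eta_3>0$ depends only on $d$ and $\gamma$.

Choose $m=\lfloor\eta_3e^{-\delta}\Lambda/(3\varepsilon)\rfloor$. For small $\eta$, (7) ensures $m\ge\max\{1,\kappa\}$ and $1/m=O(\eta)$. The gap is at least $3\varepsilon$, so the value of a target with regret at most $\varepsilon$ distinguishes the two cases.

The ground set has at most $m2^{n/m}$ elements, and $F$ uses at most $2^m(1+2R)$ sets. Since $m$ and $\kappa$ are fixed, $L=O(2^{3n/m})$, and the instance can be built in time $2^{O(n/m)}$.

An algorithm with exponent $\eta e^{-\delta}\Lambda/\varepsilon=O(\eta m)$ would thus distinguish the cases in time $2^{O(\eta n+n/m)}=2^{O(\eta n)}$ for large $n$. The constants in these exponents do not depend on $\delta$ or $\varepsilon$. For small $\eta$, this contradicts Gap-ETH. $\square$
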